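# A Short Convergence Proof for the Limited Memory Discrete Gradient Bundle Method under a Consistency Condition

Claude

*Autonomous unpublished manuscript*

*Abstract:* The main theorem of Karmitsa and Bagirov on the limited memory discrete gradient bundle method asserts that all accumulation points are substationary when the objective is semismooth with bounded level sets. We show that this is false as printed, even for a convex function. We give a short proof of the conclusion under a consistency condition on the computed discrete gradients. The condition follows from the approximation property on which the original argument relies. We also show that it holds almost surely if discrete gradients are averaged over random nearby points. With this change, explicit safeguards and a suitable line search, the conclusion holds with probability one for every semismooth objective with bounded level sets.

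*Keywords:* Nondifferentiable optimization, derivative free optimization, bundle methods, discrete gradient, global convergence.

## 1 Introduction

We study a derivative free method for the problem

$$\begin{cases}\text{minimize} & f(x)\\ \text{subject to} & x\in\mathbb R^n,\end{cases}\tag{P}$$

in which $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz continuous (LLC) and only its values are available.

Bundle methods [10], including their variable metric [14] and limited memory (LMBM) [5] versions, need subgradients. The discrete gradient method [1] uses vectors of difference quotients instead. Karmitsa and Bagirov [8] joined the two approaches in the limited memory discrete gradient bundle method (LDGBM), and a diagonal version followed in [7]. Theorem 3.6 of [8] states that every accumulation point of LDGBM is substationary if $f$ is semismooth and its initial level set is bounded. The proof passes through enlarged sets of discrete gradients, the Goldstein subdifferential and an approximate notion of stationarity. It also imports the convergence theory of LMBM.

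That theorem cannot be proved at its printed strength, because it is false (Section 4.1). The reason is that discrete gradients of a semismooth function need not be close to subgradients. Riis et al. [13, Example 2.5] observed a similar failure for Itoh–Abe discrete gradients. The required closeness is an explicit hypothesis in [1, Assumption 5.1] and in the recent analysis of a different method in [9], whereas [8] presents it as a consequence of semismoothness.

For LLC functions with a bounded initial level set, we prove the following.

- If the line searches are finite and safeguards of the LMBM type hold, every inner loop is finite (Theorem 3.2).
- If limits of the computed discrete gradients are subgradients, every accumulation point is substationary. Without this *consistency*, a weaker estimate holds when the distance measure parameter is positive (Theorem 3.3).
- For semismooth $f$, a safeguarded variant with averaged discrete gradients reaches the full conclusion almost surely. Here consistency and finiteness of the line searches are proved rather than assumed (Theorem 4.4).

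The simplification lies in Theorem 3.3. The analyses in [5, 14] pass to the limit in a whole convex combination of subgradients, and [8] works with inclusions between convex hulls. We use one linear inequality to select a *single* discrete gradient from the aggregate, and pass to the limit in that vector alone. No result of [1], [5] or [8] is used. The null step estimate and the line search argument are adapted from the standard ones in [5, 10, 14]. The averaging follows the use of Steklov averages by Gupal [4] and Kiwiel [11].

Section 2 collects the notation and one elementary lemma. Section 3 describes the method and contains the convergence proof. Section 4 gives the counterexamples and the averaged variant, and Section 5 concludes.

## 2 Background

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\bar B(x;r)$ for a closed ball and $\partial f(x)$ for the Clarke subdifferential. A point $x$ is *substationary* if $0\in\partial f(x)$. We use these facts about LLC functions [3].

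- The set $\partial f(x)$ is nonempty, convex and compact. It contains $\nabla f(x)$ whenever the gradient exists, which is almost everywhere. For convex $f$ it is the usual subdifferential.
- The map $\partial f$ is upper semicontinuous: given $\mu>0$, we have $\partial f(y)\subset\partial f(x)+\bar B(0;\mu)$ for all $y$ near $x$.
- If all subgradients on a ball have norm at most $L$, then $f$ is $L$-Lipschitz on that ball.

If $f$ is *semismooth* [12], then it is LLC, the directional derivatives $f'(x;d)$ exist, and $d^T\xi\to f'(x;d)$ as $t\downarrow0$ with $\xi\in\partial f(x+td)$. Convex functions on $\mathbb R^n$ [12] and semialgebraic LLC functions [2] are semismooth.

### 2.2 Discrete Gradients

**Definition 2.1** ([1, 8]). Fix a unit vector $g$, signs $e\in\{-1,1\}^n$, a number $\alpha\in(0,1]$ and lengths $\zeta,h>0$. Let $i$ be an index maximizing $|g_i|$. Put $q_0=y+\zeta g$, and obtain $q_j$ from $q_{j-1}$ by adding $h\alpha^je_j$ to the $j$th coordinate. The *discrete gradient* $\Gamma f(y)=(\Gamma_1,\dots,\Gamma_n)$ is determined by

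$$\Gamma_j=\frac{f(q_j)-f(q_{j-1})}{h\alpha^je_j}\quad(j\ne i),\qquad \zeta\, g^T\Gamma f(y)=f(q_0)-f(y).\tag{1}$$

In [8], $h=z(\zeta)$ for a positive function with $z(\zeta)/\zeta\to0$ as $\zeta\downarrow0$. All points in (1) lie in $\bar B(y;\rho)$, where $\rho=\zeta+\sqrt n\,h$.

**Lemma 2.2.** *Let $\xi\in\mathbb R^n$. If $x\mapsto f(x)-\xi^Tx$ is $L$-Lipschitz on $\bar B(y;\rho)$, then $\|\Gamma f(y)-\xi\|\le3nL$.*

*Proof.* The map $f\mapsto\Gamma f(y)$ is linear and sends $x\mapsto\xi^Tx$ to $\xi$, so we may take $\xi=0$. Then $|\Gamma_j|\le L$ for $j\ne i$. Since $|g_i|\ge|g_j|$ and $|g_i|\ge n^{-1/2}$, we get $|\Gamma_i|\le(\sqrt n+n-1)L$. Adding these bounds proves the claim. □

## 3 Method

We recall LDGBM, omitting the inner iteration index. The method keeps a point $x$, an aggregate pair $(\tilde v,\tilde\beta)$ and a symmetric positive definite matrix $D$. Initially $D=I$. The matrix is updated by a limited memory BFGS formula after serious steps and by a limited memory SR1 formula after null steps. Put

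$$\varphi(v,\beta)=v^TDv+2\beta,\qquad d=-D\tilde v,\qquad w=\varphi(\tilde v,\tilde\beta).$$

The line search examines points $y=x+t\theta d$, where $0<t\le t_{\max}$ and $\theta=\min\{1,C/\|d\|\}$, with constants $t_{\max}>1$ and $C>0$. It computes a discrete gradient $v$ at $y$ and the locality measure

$$\beta=\max\bigl\{|f(x)-f(y)+(y-x)^Tv|,\ \gamma\|y-x\|^2\bigr\}.\tag{2}$$

Here $\gamma>0$, except that $\gamma=0$ is allowed for convex $f$. With parameters $0<\varepsilon_L<\varepsilon_R<1/2$, which may vary from step to step, a *serious step* requires

$$f(y)\le f(x)-\varepsilon_Ltw,\tag{3}$$

and a *null step* requires

$$\beta-d^Tv\le\varepsilon_Rw.\tag{4}$$

The $k$th outer iteration uses lengths $\zeta_k$ and $h_k=z_k(\zeta_k)$. Both tend to zero, the former geometrically.

```
Program LDGBM
  Choose x = x_1, a unit vector g, δ_1 > 0 and σ ∈ (0,1);
  For k = 1, 2, ...
    Reset:  Compute v° = Γf(x) in direction g; set (ṽ, β̃) = (v°, 0);
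    Test:   Compute D, d and w; set g = d/‖d‖;
            If ‖ṽ‖²/2 + β̃ ≤ δ_k then
              Set x_{k+1} = x and δ_{k+1} = min{σδ_k, w};
              Continue with the next k;
    Search: Find y, v and β, computing discrete gradients in direction g;
            Serious step: set x = y and go to Reset;
            Null step: replace (ṽ, β̃) by a minimizer of φ over
              conv{(v°, 0), (v, β), (ṽ, β̃)} and go to Test;
End LDGBM
```

Since we study accumulation points, the final stopping tolerance is omitted. If $d=0$, we keep $g$ and take $\theta=1$. If $w=0$, we take $\delta_{k+1}=\sigma\delta_k$. Thus $0<\delta_k\le\sigma^{k-1}\delta_1$.

For the details of the matrix updates and the line search, [8] refers to LMBM. We state the safeguards that we need as explicit conditions, modelled on [5, 14]. A subscript $+$ denotes the next inner iteration.

- **(S1)** There is $\kappa\in(0,1]$ such that $\tilde v^TD\tilde v\ge\kappa\|\tilde v\|^2$ at every step.
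- **(S2)** Along any infinite string of consecutive null steps, the matrices are bounded, and eventually $\tilde v_+^TD_+\tilde v_+\le\tilde v_+^TD\tilde v_+$.
- **(S3)** A serious step also requires $t\ge t_{\min}$ or $\beta>\varepsilon_Aw$, where $t_{\min}\in(0,1)$ is fixed. Within each inner loop, the positive numbers $\varepsilon_L$, $\varepsilon_A$ and $1/2-\varepsilon_R$ stay bounded away from zero.

These conditions concern the implementation and do not restrict $f$. For example, (S1) and (S2) hold if we discard every update that has an eigenvalue outside $[\kappa,1/\kappa]$ or, after a null step, violates the inequality in (S2). Theorem 3.3 does not use them.

### 3.1 Convergence Proof

Throughout this subsection, $f$ is LLC and $\{x\mid f(x)\le f(x_1)\}$ is bounded.

By (3), the point $x$ stays in this level set. Also $\|y-x\|\le Ct$. Hence all evaluations of $f$ take place well inside one fixed ball, on which $f$ has a Lipschitz constant $L$. Lemma 2.2 and (2) give constants $K=3nL$ and $M>0$ such that

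$$\|v^\circ\|,\ \|v\|,\ \|\tilde v\|\le K\qquad\text{and}\qquad\beta\le Mt.\tag{5}$$

**Definition 3.1.** List all discrete gradients computed during a run, each paired with the point at which it was computed. The run is *consistent* if every accumulation point $(\bar y,\bar v)$ of these pairs $(y,v)$ satisfies $\bar v\in\partial f(\bar y)$.

*Remark 3.1.* The proof in [8] rests on its Lemma 3.3. That lemma asserts that, for $\mu>0$ and small $\zeta$, all discrete gradients at points of $\bar B(\bar y;\mu)$ lie within $\mu$ of the convex hull of the subgradients on that ball. Whenever this assertion holds, upper semicontinuity shows that every run with infinitely many outer iterations is consistent.

**Theorem 3.2.** *If* (S1)–(S3) *hold and each line search is finite, then each inner loop is finite. Hence the sequence $\{x_k\}$ is infinite.*

*Proof.* Suppose that the $k$th inner loop is infinite. Its test always fails, so (S1) gives $w>2\kappa\delta_k$ throughout. By (S3) and (5), every serious step has $t\ge\min\{t_{\min},\varepsilon_Aw/M\}$. By (3), it therefore lowers $f$ by at least a fixed positive amount. As $f$ is bounded below, all steps are eventually null steps.

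For these steps, (S2), (S3) and (5) give constants $0<a\le b$ with $(1-2\varepsilon_R)w\ge a$ and $(v-\tilde v)^TD(v-\tilde v)\le b$. By (S2) and the aggregation rule, eventually we have, for all $\lambda\in[0,1]$,

$$\begin{aligned}w_+&\le\varphi\bigl(\tilde v+\lambda(v-\tilde v),\ \tilde\beta+\lambda(\beta-\tilde\beta)\bigr)\\&\le w+2\lambda\bigl[(\beta-d^Tv)-(\tilde v^TD\tilde v+\tilde\beta)\bigr]+\lambda^2b\ \le\ w-\lambda a+\lambda^2b.\end{aligned}$$

The last inequality uses (4) and $\tilde v^TD\tilde v+\tilde\beta\ge w/2$. Taking $\lambda=a/(2b)$ shows that $w$ drops by at least $a^2/(4b)$ at every such step. This contradicts $w>0$. □

**Theorem 3.3.** *Let $f$ be LLC with a bounded initial level set, and let $\bar x$ be an accumulation point of the sequence $\{x_k\}$ generated by* LDGBM.

*(a) If the run is consistent, then $0\in\partial f(\bar x)$.*

*(b) If $\gamma>0$, then, with or without consistency, $\operatorname{dist}(0,\partial f(\bar x))\le3n\operatorname{diam}\partial f(\bar x)$.*

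*Proof.* Let $p$ be the element of least norm in $\partial f(\bar x)$, so that $p^T\xi\ge\|p\|^2$ for all $\xi\in\partial f(\bar x)$.

When the $k$th inner loop ends, $(\tilde v,\tilde\beta)$ is a convex combination of the pairs $(v,\beta)$ obtained since the last reset. Each of them satisfies (2) with $x=x_{k+1}$; the pair $(v^\circ,0)$ is the case $y=x$. A linear function cannot be larger at all of these pairs than at their convex combination. So one pair $(v_k,\beta_k)$, computed at a point $y_k$, satisfies

$$p^Tv_k+\frac{\beta_k}{\sqrt{\delta_k}}\ \le\ p^T\tilde v+\frac{\tilde\beta}{\sqrt{\delta_k}}\ \le\ \bigl(\sqrt2\,\|p\|+1\bigr)\sqrt{\delta_k}.\tag{6}$$

The second inequality comes from the termination test.

Pass to a subsequence along which $(x_{k+1},y_k,v_k)\to(\bar x,\bar y,\bar v)$. Since $\beta_k\ge0$, $\|v_k\|\le K$ and $\delta_k\to0$, inequality (6) yields

$$p^T\bar v\le0\qquad\text{and}\qquad\beta_k\to0.$$

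(a) Consistency gives $\bar v\in\partial f(\bar y)$. If $\gamma>0$, then (2) forces $\bar y=\bar x$. If $\gamma=0$, then $f$ is convex, and (2) shows that its affine minorant $f(\bar y)+\bar v^T(\,\cdot-\bar y)$ equals $f$ at $\bar x$. In both cases $\bar v\in\partial f(\bar x)$. Therefore $\|p\|^2\le p^T\bar v\le0$.

(b) Again $\bar y=\bar x$. Let $\Delta=\operatorname{diam}\partial f(\bar x)$. For every $\mu>0$, upper semicontinuity makes $x\mapsto f(x)-p^Tx$ Lipschitz near $\bar x$ with constant $\Delta+\mu$. Lemma 2.2 thus gives $\|\bar v-p\|\le3n\Delta$, and $\|p\|^2\le p^T(p-\bar v)\le3n\Delta\|p\|$. □

## 4 Counterexamples and a Consistent Variant

We now show that consistency cannot be dropped from Theorem 3.3(a), and that it can be enforced using function values only.

### 4.1 Counterexamples

**Proposition 4.1.** *There is a convex function $f$ on $\mathbb R^3$, with bounded level sets and $0\notin\partial f(0)$, such that for every $\alpha\in(0,1]$ some admissible choice of the other parameters makes* LDGBM *generate $x_k=0$ for all $k$. There is also a semismooth example on $\mathbb R^4$ in which the other parameters do not depend on $\alpha$.*

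*Proof.* Define

$$f_1(a,b,s)=\max\{a,\ b+s^2\},\qquad f_2(a,b,c,s)=\max\{b-\psi(a,s),\ c\}+s^2,$$

where $\psi(a,s)=a^2/\max\{|a|,s^2\}$ and $\psi(0,0)=0$. The function $f_1$ is convex. The function $\psi$ is continuous and semialgebraic, and on its smooth pieces $|\partial\psi/\partial a|\le2$ and $|\partial\psi/\partial s|\le2|s|$. Hence $f_2$ is LLC and semialgebraic.

For $m=1,2$, let $f(x)=\max\{f_m(x),\|x\|-2\}$. This function is semismooth, has bounded level sets, and equals $f_m$ on the unit ball. It is convex for $m=1$. Near the origin it increases at unit rate along $u=(1,1,0)$ or $u=(0,1,1,0)$, respectively. So $u^T\xi=1$ for all $\xi\in\partial f(0)$, and $0\notin\partial f(0)$.

Take $x_1=0$, $g=(0,\dots,0,1)$, $\zeta_k=2^{-k}$ and $\delta_1=\sigma=1/4$. Choose the remaining parameters as follows.

- For $f_1$, take $e=(1,-1,1)$ and $z_k(\zeta)=\zeta_k^{1/2}\zeta^{3/2}/\alpha$, so that $h_k=\zeta_k^2/\alpha$.
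- For $f_2$, take $e=(1,1,-1,1)$ and $z_k(\zeta)=\zeta_k^{1/2}\zeta^{3/2}$, so that $h_k=\zeta_k^2$.

Suppose that iteration $k$ starts with $x=0$, $g=(0,\dots,0,\pm1)$ and $\delta_k=\zeta_k^2$, and that no step has been taken yet, so that $D=I$. Put $s=\zeta_kg_n$. The points $q_0,\dots,q_{n-1}$ are

$$(0,0,s),\quad(s^2,0,s),\quad(s^2,-\alpha s^2,s)$$

in the first case, and

$$(0,0,0,s),\quad(\alpha s^2,0,0,s),\quad(\alpha s^2,\alpha^2s^2,0,s),\quad(\alpha s^2,\alpha^2s^2,-\alpha^3s^2,s)$$

in the second. They lie in the unit ball, and $f=s^2$ at each of them. Since $i=n$ and $f(0)=0$, equation (1) gives $v^\circ=\zeta_kg$.

The test $\zeta_k^2/2\le\delta_k$ therefore succeeds at once, with $w=\zeta_k^2$. We obtain $x_{k+1}=0$ and $\delta_{k+1}=\zeta_{k+1}^2$, while $g$ changes sign. Induction completes the proof. □

These runs contain no line search and no matrix update, so they do not depend on how either is implemented. The other standing hypothesis of [8] is that difference quotients converge to $f'(x;g)$ uniformly over unit vectors $g$. It holds here, because the quotients are uniformly Lipschitz in $g$ and converge pointwise on a compact set. Thus Theorem 3.6 of [8] is false as stated. So is Proposition 2.2 there, since $\Gamma f(0)\to0\notin\partial f(0)$.

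*Remark 4.1.* Making $h$ and $\alpha$ smaller does not rescue Lemma 3.3 of [8]. Take $f(a,b)=\max\{a,b\}$, $y=(-4\zeta/5,0)$ and $g=(4/5,-3/5)$. For all $e$, all $\alpha$ and all $h\le\zeta/4$, we have $f(q_2)=f(q_1)$ and $f(q_0)=f(y)$. Hence $\Gamma f(y)=0$, although every subgradient of $f$ lies on the segment from $(1,0)$ to $(0,1)$. Consistency is therefore a real restriction on the unmodified method.

### 4.2 Averaged Discrete Gradients

Number the requests for a discrete gradient by $l=1,2,\dots$, including those made within line searches. Fix in advance positive lengths $\zeta^{(l)},h^{(l)}\to0$ and positive integers $N_l$ with $N_l/\log l\to\infty$. Put

$$\rho_l=\zeta^{(l)}+\sqrt n\,h^{(l)},\qquad r_l=\sqrt{\rho_l},\qquad Q=[-\tfrac12,\tfrac12]^n.$$

We answer the $l$th request, made at $y^{(l)}$, with the *averaged discrete gradient*

$$v^{(l)}=\frac1{N_l}\sum_{m=1}^{N_l}\Gamma f\bigl(y^{(l)}+r_lu_m\bigr).\tag{7}$$

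The $u_m$ are fresh independent points, uniformly distributed in $Q$. All terms use the lengths $\zeta^{(l)},h^{(l)}$ and the same $g,e,\alpha,i$.

After enlarging the ball that defines $L$, the bounds (5) still hold. Theorems 3.2 and 3.3(a) use Definition 2.1 only through (5), so they apply to this variant too.

**Lemma 4.2.** *Let $f$ be LLC with a bounded initial level set. A run using* (7) *is consistent with probability one.*

*Proof.* Let $F_l(y)=\int_Qf(y+r_lu)\,du$. The vector $\Gamma f(y)$ is a fixed linear combination of values of $f$ at translates of $y$. So, given the past, each term in (7) has mean $\Gamma F_l(y^{(l)})$.

By Hoeffding's inequality [6], an average of $N$ independent variables in $[-K,K]$ differs from its mean by $\mu$ or more with probability at most $2\exp(-N\mu^2/(2K^2))$. For $N=N_l$ these bounds are summable for every $\mu>0$. Applying the Borel–Cantelli lemma to each coordinate gives $v^{(l)}-\Gamma F_l(y^{(l)})\to0$ almost surely.

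Next, $\nabla F_l(y)=\int_Q\nabla f(y+r_lu)\,du$. Each coordinate of this vector is $1/r_l$ times the difference between the means of $f$ over two opposite faces of $y+r_lQ$. Hence $\nabla F_l$ is $(2\sqrt nL/r_l)$-Lipschitz on $\bar B(y^{(l)};\rho_l)$, and Lemma 2.2 gives

$$\|\Gamma F_l(y^{(l)})-\nabla F_l(y^{(l)})\|\le6n^{3/2}L\rho_l/r_l\to0.$$

Finally, let $(y^{(l)},v^{(l)})\to(\bar y,\bar v)$ along a subsequence, and let $\mu>0$. Eventually all gradients of $f$ on $y^{(l)}+r_lQ$ lie in the closed convex set $\partial f(\bar y)+\bar B(0;\mu)$. So does their mean $\nabla F_l(y^{(l)})$, and therefore so does $\bar v$. Letting $\mu\downarrow0$ proves the lemma. □

Finiteness of the line searches is assumed in [8]. For the averaged variant it can be guaranteed. Call a line search *exhaustive* if $\varepsilon_L/\theta+\varepsilon_A<\varepsilon_R$ and it tries the steps of a sequence that starts with $1$ and is dense in $(0,1]$. It stops at the first trial that qualifies as a serious step, by (3) and (S3), or as a null step, by (4).

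This is compatible with (S3). If the eigenvalues of $D$ are kept in $[\kappa,1/\kappa]$, then $\theta$ is bounded away from zero, and we may take $\varepsilon_L=\theta/8$, $\varepsilon_A=1/8$ and $\varepsilon_R=3/8$.

**Lemma 4.3.** *Let $f$ be semismooth with a bounded initial level set. In a consistent run, every exhaustive line search is finite.*

*Proof.* Suppose that all trials are rejected. We have $w>0$, since the termination test failed. Choose $c$ with $\varepsilon_L/\theta<c<\varepsilon_R-\varepsilon_A$, and put

$$\chi(t)=f(x+t\theta d)-f(x)+c\,t\theta w.$$

Then $\chi(0)=0$, and $\chi(1)>0$ because $t=1$ was rejected. Let $t^*<1$ be the largest zero of $\chi$ in $[0,1]$. As $\chi>0$ on $(t^*,1]$, we have $f'(x+t^*\theta d;d)\ge-cw$. By semismoothness, for all $\tau>t^*$ close enough to $t^*$,

$$d^T\xi>-(\varepsilon_R-\varepsilon_A)w\qquad\text{for all }\xi\in\partial f(x+\tau\theta d).\tag{8}$$

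All trials in some open neighborhood of $t^*$ have $\beta\le\varepsilon_Aw$. For $t^*=0$ this follows from (5). For $t^*>0$, inequality (3) holds near $t^*$, so a larger $\beta$ would have produced a serious step.

Fix $\tau\in(t^*,1)$ in this neighborhood satisfying (8). Take trials $t\to\tau$ whose vectors $v$ converge. By consistency, the limit lies in $\partial f(x+\tau\theta d)$. By (8), these trials eventually satisfy (4), which is a contradiction. □

**Theorem 4.4.** *Let $f$ be semismooth with a bounded initial level set. Run* LDGBM *with the averaged discrete gradients* (7), *the safeguards* (S1)–(S3) *and exhaustive line searches. With probability one, the sequence $\{x_k\}$ is infinite and bounded, and all its accumulation points are substationary.*

*Proof.* By Lemma 4.2 the run is almost surely consistent. In that event, Lemma 4.3 and Theorem 3.2 show that $\{x_k\}$ is infinite. It lies in the initial level set, and Theorem 3.3(a) applies. □

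## 5 Conclusions

For consistent runs of LDGBM on an LLC function with a bounded initial level set, substationarity of accumulation points follows from the single inequality (6). The argument needs neither semismoothness nor the Goldstein subdifferential, and it does not depend on the matrix update formulae.

The theorem printed in [8] omits consistency and is false. We recover its conclusion for the same class of functions, with probability one, only after changing the method as in Theorem 4.4. That variant needs more function evaluations, and we make no claim about its practical efficiency.
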